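# Fuzzy Systems Without Complexity Control. A Characterization of the Homogeneous Derivative Constraints that Ensure Consistent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which expert knowledge allows a fuzzy system to be fitted with arbitrarily many rules. The expert supplies a bound on the values of the regression surface and a strictly feasible list of homogeneous, constant-coefficient linear inequalities on its derivatives. Data are i.i.d., with an input density bounded above and below on a convex body, and learning is by least squares or quantile regression.

We prove a dichotomy. If every locally integrable solution of the differential inequalities is locally bounded, learning is consistent, uniformly on interior compact sets, however fast the number of rules grows. If some solution is locally unbounded, every fit with enough rules is inconsistent, provided that noise is present and the true surface satisfies the constraints strictly. In the first case a single polynomial rate covers all lists. For $d\ge3$ inputs and ordinary homogeneity, the estimation part of the excess risk is $O((\log n/n)^{1/d})$ under quantile loss or bounded noise. This exponent cannot be improved in general.

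**Keywords:** fuzzy systems, expert knowledge, shape constraints, sieve estimation, least-squares learning, quantile regression, differential inequalities.

## 1 Introduction and motive

Most nonparametric estimators are consistent only if their complexity grows slowly with the sample size. Landajo (2007) argued that fuzzy systems (FSs) escape this limitation because they incorporate expert knowledge. He proved that constrained FSs learn conditional means and quantiles whenever the number of rules tends to infinity, at any speed. As in Gallant and Nychka (1987) and Newey and Powell (2003), the knowledge is represented by a *compact* set of functions, typically defined by two-sided bounds on all derivatives up to some order.

Experts often know much less. They may know that the output increases with one input, is concave in another, or nearly satisfies a differential equation. Such statements need not define a compact set. This leaves open the question behind Landajo's argument: which knowledge can take the place of complexity control?

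We answer it when the knowledge consists of a value bound and any strictly feasible list of homogeneous, constant-coefficient linear differential inequalities. The list may be infinite, may mix orders, and may contain one-sided statements. Under the sampling assumptions of Section 3, the answer is:

> The list can replace complexity control if and only if it admits no locally integrable solution that is locally unbounded.

The criterion involves neither the loss, nor the membership functions, nor the numerical values of the bounds. When it holds, the estimation error decreases at a polynomial rate (Theorem 2). When it fails, constrained FSs can reproduce arbitrary noise of a fixed amplitude at almost every sample, however large (Proposition 1).

For example, a two-sided bound on the Laplacian suffices in every dimension, whereas a one-sided bound suffices only for $d=1$. A one-sided bound on the bi-Laplacian suffices exactly for $d\le3$. For a production surface with several inputs, neither complementarity nor diminishing returns along the diagonal suffices, but together they do.

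Earlier work is of two kinds. Talagrand (1987) characterized uniform laws of large numbers by the absence of shattering, and van de Geer and Wegkamp (1996) characterized least-squares consistency by entropy conditions. These abstract results do not identify the differential constraints that meet their conditions.

The second kind treats particular constraints. These include monotonicity (Hanson *et al.*, 1973; Han *et al.*, 2019; Han, 2021), convexity (Seijo and Sen, 2011; Kur *et al.*, 2024; Wang, 2026) and Lipschitz bounds (Peng, 2026; Wang, 2026). Doumèche *et al.* (2025) showed that networks guided by a differential equation can overfit. Some of these papers obtain sharper rates for their classes than our general bound gives. Our contribution is the necessary and sufficient condition, together with a rate valid for every list that satisfies it. We know of no earlier result of this kind.

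Section 2 describes the knowledge and Section 3 the learning problem. The theorems appear in Section 4. Section 5 turns the criterion into explicit tests, and Section 6 discusses its limits. Proofs are in the Appendix.

## 2 Expert knowledge as differential inequalities

Fix weights $w=(w_1,\dots,w_d)$ with $\min_l w_l=1$, and put $\nu=w_1+\dots+w_d$. An operator $L=\sum_\alpha c_\alpha D^\alpha$ with real constant coefficients is *homogeneous of degree* $\gamma$ if $w\cdot\alpha=\gamma$ whenever $c_\alpha\ne0$. The main case is that of unit weights, where $\nu=d$ and the degree is the order. Other weights accommodate operators such as the heat operator.

A *list* is a nonempty set $\mathcal L$ of such operators, with orders at most some integer $k$ and uniformly bounded coefficients. Each member must be homogeneous of positive degree, and the degrees may differ.

Let $\mathbb X\subset\mathbb R^d$ be convex and compact, with nonempty interior. For a compact set $A$, let $C^k(A)$ denote the restrictions to $A$ of functions in $C^k(\mathbb R^d)$. Given $B>0$ and a bounded family of real numbers $b_L$, the surfaces accepted by the expert are

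$$
\Theta=\{\theta\in C^k(\mathbb X):\ |\theta|\le B\ \text{ and }\ L\theta\le b_L\ \text{ on }\mathbb X\text{ for all }L\in\mathcal L\}. \tag{1}
$$

A two-sided bound corresponds to including both $L$ and $-L$. Monotonicity corresponds to the operators $-\partial_l$, and convexity to the operators $-(v\cdot\nabla)^2$ with $|v|=1$.

We say that $\theta$ *has slack* $s>0$ if $|\theta|\le B-s$ and $L\theta\le b_L-s$ on $\mathbb X$ for all $L\in\mathcal L$.

**Definition (LB property).** A *weak solution* is a locally integrable function $u$ on an open subset of $\mathbb R^d$ such that $Lu\le1$, in the sense of distributions, for all $L\in\mathcal L$. The list *controls* $D^\alpha$ if $D^\alpha u\in L^\infty_{\rm loc}$ for every weak solution $u$. It has the *local boundedness (LB) property* if this holds for $\alpha=0$. □

The constant 1 is only a normalization. If $\theta_0$ has slack $s$ and $Lu\le1$ on an open subset of $\mathbb X$, then $L(\theta_0+su)\le b_L$ there. Conversely, a solution of the inequalities $Lu\le b_L$ becomes a weak solution after multiplication by a small positive number. The value bound plays no role in the definition.

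## 3 The ingredients of learning

We observe

$$
Y_t=\theta^*(X_t)+U_t,\qquad t=1,\dots,n, \tag{2}
$$

and use the criterion $Q_n(\theta)=n^{-1}\sum_{t=1}^n\ell[Y_t-\theta(X_t)]$.

**Assumption 1.** (**i**) The pairs $(X_t,U_t)$ are i.i.d., and $X_t$ has a density on $\mathbb X$ that is bounded and bounded away from zero. (**ii**) One of the following holds.

- *Least squares:* $\ell[u]=u^2$, $E(U_t|X_t)=0$ and $EU_t^2<\infty$.
- *Quantile regression:* $\ell[u]=q\max\{u,0\}+(1-q)\max\{-u,0\}$ with $0<q<1$, and $P(U_t\le-z|X_t)<q<P(U_t\le z|X_t)$ almost surely for every $z>0$.

**Assumption 2.** $\Theta$ is given by (1), $\theta^*\in\Theta$, and some $\theta_0\in\Theta$ has slack.

**Assumption 3.** The classes $S_m\subset C^k(\mathbb X)$ of FSs with at most $m$ rules have the universal approximation property in $C^k(\mathbb X)$. That is, every $\theta\in C^k(\mathbb X)$ is the $C^k$ limit of a sequence $\theta_m\in S_m$. We put $\Theta_m=S_m\cap\Theta$. □

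Assumption 3 holds for additive FSs with tensor-product B-spline memberships of degree at least $k+1$ on refining uniform grids. See Landajo *et al.* (2001) for other FS structures. Nothing else is required of $S_m$, so centers and spreads may be free parameters, and neural networks are also covered.

**Definition (constrained learner).** A *constrained learner* is a measurable sequence $\hat\theta_n\in\Theta_{\hat m}$ such that

$$
Q_n(\hat\theta_n)\le\inf_{\theta\in\Theta_{\hat m}}Q_n(\theta)+\eta_n. \tag{3}
$$

Here the tolerances $\eta_n\ge0$ tend to zero, and the possibly data-driven number of rules satisfies $\hat m\xrightarrow{P}\infty$. □

The excess risk of $\theta$ is

$$
\mathcal E(\theta)=E\big(\ell[Y_t-\theta(X_t)]-\ell[U_t]\big).
$$

For least squares it equals $\int(\theta-\theta^*)^2\,dP_X$.

## 4 Learning with arbitrarily many rules

### 4.1 The dichotomy

**Theorem 1.** Let Assumptions 1 to 3 hold.

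(**a**) If $\mathcal L$ has the LB property, then every constrained learner satisfies

$$
\mathcal E(\hat\theta_n)\xrightarrow{P}0,\qquad \sup_{x\in A}|\hat\theta_n(x)-\theta^*(x)|\xrightarrow{P}0
$$

for every compact $A\subset int(\mathbb X)$.

(**b**) Suppose that $\mathcal L$ lacks the LB property, that $\theta^*$ has slack, and that $P(U_t\ne0)>0$. Then there are $c>0$, a compact $A\subset int(\mathbb X)$ and integers $m_n$ such that every constrained learner with $\hat m\ge m_n$ satisfies

$$
n^{-1}\sum_{t=1}^n[\hat\theta_n(X_t)-\theta^*(X_t)]^2\ge c,\qquad \sup_{x\in A}|\hat\theta_n(x)-\theta^*(x)|\ge c
$$

with probability tending to one. □

Part (b) comes from the following deterministic fact.

**Proposition 1.** Suppose that $\mathcal L$ lacks the LB property and that $\theta^*$ has slack. There are $a>0$ and a linear subspace $V\ne\mathbb R^d$ with the following property. Let $n$ be arbitrary, and let $x_1,\dots,x_n\in\mathbb X$ satisfy $x_t-x_{t'}\notin V$ for $t\ne t'$. Then, for all $y_1,\dots,y_n\in[-a,a]$,

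$$
\inf_{\theta\in\Theta}\ \max_{t\le n}|\theta(x_t)-\theta^*(x_t)-y_t|=0.\qquad\square
$$

**Comments**

The amplitude $a$ does not depend on $n$, and this is the main difficulty. An unbounded solution suggests a bounded spike that can be placed at one observation. But $n$ such spikes must be added without violating the value bound, and multiplying them by cutoff functions destroys the differential inequalities.

Lemma A.5 localizes a spike using only translations, dilations and averages, which preserve the inequalities. The result is concentrated near a subspace $V$. Distinct translates of $V$ are disjoint, so these spikes can be added.

Part (a) does not require compactness of $\Theta$, which already fails for monotone surfaces. It makes no claim of uniform convergence up to the boundary.

### 4.2 A rate common to all sufficient lists

Put

$$
\rho_n=\begin{cases}(\log n/n)^{1/\nu},&\nu>2,\\ (\log n)^{3/2}\,n^{-1/2},&\nu\le2.\end{cases}
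$$

**Theorem 2.** Let Assumptions 1 to 3 and the LB property hold. Every constrained learner satisfies

$$
\mathcal E(\hat\theta_n)\le\inf_{\theta\in\Theta_{\hat m}}\mathcal E(\theta)+\eta_n+2\Delta_n, \tag{4}
$$

where $\Delta_n=\sup_{\theta\in\Theta}|Q_n(\theta)-Q_n(\theta^*)-\mathcal E(\theta)|$. For $n\ge8$,

$$
E\Delta_n\le\begin{cases}C\rho_n&\text{(quantile regression)},\\[2pt] C\inf\limits_{M\ge1}\big\{M\rho_n+E\big(|U_t|1_{\{|U_t|>M\}}\big)\big\}&\text{(least squares)}.\end{cases} \tag{5}
$$

The constant $C$ depends only on $w$, $\mathcal L$, the expert's bounds, $\mathbb X$ and the upper bound of the density. □

**Comments**

The number of rules enters (4) only through the approximation error. For least squares, (5) is $O(\rho_n)$ with bounded noise, $O(\rho_n\sqrt{\log n})$ with sub-Gaussian noise, and $O(\sqrt{\rho_n})$ with finite variance. Quantile regression needs no moments.

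For unit weights and $d\ge2$, no larger exponent of $n$ is valid for all lists. This follows from the known lower bound for monotone regression (Han *et al.*, 2019), whose argument we recall. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-1/d}$. A central antidiagonal layer contains about $h^{1-d}$ cubes, and a monotone function may equal $0$ or $B$ on each of them independently. Slight smoothing puts these functions in $\Theta$. Each slightly enlarged cube contains no data with probability bounded away from zero. Every estimator therefore has worst-case integrated squared error at least of order $h^{1-d}h^d\asymp n^{-1/d}$.

### 4.3 Learning of derivatives

**Theorem 3.** Let Assumptions 1 to 3 and the LB property hold, and let $|\alpha|\le k$.

(**a**) Suppose that $D^\alpha$ is controlled by a sublist of $\mathcal L$ whose degrees all exceed $w\cdot\alpha$. Then every constrained learner satisfies $\sup_A|D^\alpha\hat\theta_n-D^\alpha\theta^*|\xrightarrow{P}0$ for every compact $A\subset int(\mathbb X)$.

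(**b**) Suppose that $\mathcal L$ does not control $D^\alpha$. Then, for every $x_0\in\mathbb X$ and every sequence of strictly positive tolerances $\eta_n\to0$, some constrained learner satisfies $|D^\alpha\hat\theta_n(x_0)|\to\infty$. □

In particular, when all degrees in $\mathcal L$ exceed $w\cdot\alpha$, all constrained learners recover $D^\alpha\theta^*$ if and only if $\mathcal L$ controls $D^\alpha$.

## 5 Some applications

### 5.1 Explicit tests

The *symbol* of $L=\sum c_\alpha D^\alpha$ is $L(i\xi)=\sum c_\alpha(i\xi)^\alpha$. Call a list *elliptic* if its symbols have no common zero in $\mathbb R^d\setminus\{0\}$. We write $\Delta$ for the Laplacian.

**Proposition 2.**

(**i**) A list with the LB property is elliptic.

(**ii**) The LB property holds if $\mathcal L$ has an elliptic sublist in which each operator $L$ either satisfies $-L\in\mathcal L$ or has degree greater than $\nu$.

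(**iii**) The LB property holds if there are a basis $v_1,\dots,v_d$ and integers $k_l\ge1$ such that, for each $l$, one of the operators $\pm(v_l\cdot\nabla)^{k_l}$ is a finite nonnegative combination of members of $\mathcal L$.

(**iv**) For unit weights and $d\ge2$, a list with a single operator has the LB property if and only if it is elliptic and of order greater than $d$.

(**v**) For unit weights, $d\ge2$ and $\beta\ge0$, the list $\{-(v\cdot\nabla)^2-\beta\Delta:|v|=1\}$ has the LB property if and only if $\beta(d-2)<1$. □

By (i) and (ii), knowledge consisting of two-sided bounds is sufficient exactly when it is elliptic. Thus $|\Delta\theta|\le b$ suffices. So does $|\partial_1\theta-\partial_2^2\theta|\le b$ for $d=2$, with weights $(2,1)$. Parts (iv) and (v) show that ellipticity is not enough for one-sided knowledge.

### 5.2 Example 1. Bounds on individual partial derivatives

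Suppose that every statement bounds a single derivative $D^\alpha\theta$, $\alpha\neq0$, from above, from below, or both. The knowledge is sufficient if and only if, for every input $l$, some pure derivative $\partial_l^{k_l}\theta$ is bounded on at least one side.

Sufficiency is (iii). If an input has no such bound, its coordinate vector is a common zero of the symbols, and (i) applies. Hence $d$ one-sided statements can be enough, and no collection of bounds on mixed derivatives compensates for a missing one.

### 5.3 Example 2. Production surfaces

Let $d\ge2$ and $\mathbf 1=(1,\dots,1)$. Consider complementarity, $\partial_l\partial_{l'}\theta\ge0$ for $l\ne l'$, and diminishing returns along the diagonal, $(\mathbf 1\cdot\nabla)^2\theta\le0$. Neither list is elliptic, so neither suffices alone. However, for every sign vector $\sigma\in\{-1,1\}^d$,

$$
(\sigma\cdot\nabla)^2=(\mathbf 1\cdot\nabla)^2+\sum_{l<l'}2(1-\sigma_l\sigma_{l'})(-\partial_l\partial_{l'}).
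$$

The coefficients are nonnegative and the sign vectors span $\mathbb R^d$. By (iii), the two statements together suffice in every dimension.

### 5.4 Example 3. Approximate convexity

A cautious expert may assert only that the curvature in every direction is at least $-\beta\Delta\theta$. The case $\beta=0$ is convexity. By (v), for $d\ge3$ this assertion replaces complexity control exactly when $\beta<1/(d-2)$.

The same threshold is familiar in nonlinear potential theory, where it separates bounded from unbounded fundamental solutions (Armstrong *et al.*, 2011; Harvey and Lawson, 2018). Theorem 1 shows that it also separates learning from overfitting.

## 6 Concluding remarks and further research

For homogeneous constant-coefficient inequalities accompanied by a value bound, local boundedness of weak solutions decides whether the number of rules needs to be controlled. When the property fails, the surface can still be learned with a slowly growing rule base. Our proof gives no estimate of the number $m_n$ at which overfitting begins.

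Homogeneity cannot simply be dropped. For $d=2$, the operators $\pm\partial_1$ and $\pm(\partial_1+1)$ force all weak solutions to be bounded. Yet they permit arbitrary small perturbations depending on $x_2$ alone, and these can fit noise. A criterion for nonhomogeneous or variable-coefficient inequalities, or for learning without a value bound, remains to be found.

## Appendix. Mathematical proofs

For $r>0$ write

$$
T_rx=(r^{w_1}x_1,\dots,r^{w_d}x_d),\qquad K_r=T_r[-1,1]^d.
$$

Then $\det T_r=r^\nu$ and $K_{r/2}+K_{r/2}\subset K_r$. For $r\le1$ we also have $K_r\subset[-r,r]^d$. If $L$ has degree $\gamma$, then $L(u\circ T_r)=r^\gamma(Lu)\circ T_r$. A list has finitely many distinct degrees, all at least 1.

For $u\in C^k(K_1)$ put

$$
N(u)=\sup_{L\in\mathcal L}\ \sup_{x\in K_1}\max\{Lu(x),0\}.
$$

This functional is finite and sublinear, and it vanishes on constants. Norms $\|\cdot\|_p$ are taken with respect to Lebesgue measure on the domain of the function. The constant $C$ may change from line to line.

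**Lemma A.1.** Under Assumptions 2 and 3, every $\theta\in\Theta$ is the $C^k$ limit of a sequence $\theta_m\in\Theta_m$, defined for all large $m$.

**Proof.** For $0<\lambda<1$, the function $(1-\lambda)\theta+\lambda\theta_0$ has slack. The coefficients of the list are bounded, so its approximants from $S_m$ belong to $\Theta$ for all large $m$. Let $\lambda$ tend to zero sufficiently slowly with $m$. □

**Lemma A.2.** Let $|\alpha|\le k$. The list controls $D^\alpha$ if and only if there is $C$ such that

$$
|D^\alpha u(0)|\le C\big(\|u\|_1+N(u)\big)\qquad\text{for all }u\in C^k(K_1). \tag{6}
$$

In that case, let $\gamma$ be the smallest degree in the list. If $0<r\le1$, $b\ge0$, and $u\in C^k(x+K_r)$ satisfies $Lu\le b$ for all $L\in\mathcal L$, then

$$
|D^\alpha u(x)|\le Cr^{-w\cdot\alpha}\Big(r^{-\nu}\int_{x+K_r}|u|+r^\gamma b\Big). \tag{7}
$$

**Proof.** Applying (6) to $u(x+T_r\,\cdot)$ gives (7). The mollifications of a weak solution satisfy $Lu\le1$ and are locally bounded in $L^1$. By (7), their derivatives $D^\alpha$ are locally bounded, uniformly in the mollification parameter. Hence (6) implies control.

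Suppose that (6) fails. Then $|D^\alpha u(0)|$ can be made arbitrarily large while $\|u\|_1+N(u)$ is arbitrarily small. We construct functions $u_j$ and smooth probability densities $\psi_j$ supported in $K_{1/2}$, for $j\ge1$. At step $j$, choose $u_j$ with

$$
N(u_j)\le2^{-j},\qquad \|u_j\|_1\Big(1+\sum_{i<j}\|D^\alpha\psi_i\|_\infty\Big)\le2^{-j},\qquad |D^\alpha(u_1+\dots+u_j)(0)|>j.
$$

Then take $\psi_j$ so concentrated near zero that $|\int\psi_jD^\alpha(u_1+\dots+u_j)|>j$.

The series $u=\sum_ju_j$ converges in $L^1$ and is a weak solution in the interior of $K_1$. Integrating the later terms by parts gives $|\langle D^\alpha u,\psi_j\rangle|\ge j-1$. Thus $D^\alpha u$ is not locally bounded. □

**Lemma A.3.** Under the LB property, there are $\varphi^+,\varphi^-\in L^\infty(K_1)$, each with integral one, such that

$$
\int\varphi^-u-CN(u)\le u(0)\le\int\varphi^+u+CN(u)\qquad\text{for all }u\in C^k(K_1). \tag{8}
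$$

**Proof.** The sandwich form of the Hahn–Banach theorem states that, if a superlinear functional on a real vector space lies below a sublinear one, some linear functional lies between them. By (6), it applies to $u(0)-CN(u)\le C\|u\|_1$. The resulting linear functional is bounded in the $L^1$ norm, so it is represented by some $\varphi^+\in L^\infty(K_1)$.

The same argument with $-u(0)$ gives a functional that we represent by $-\varphi^-$. Taking $u=\pm1$ in (8) shows that both integrals equal one. □

**Lemma A.4.** Let Assumption 1(i) and the LB property hold, and let $\sigma_t$ be independent uniform random signs, independent of the data. For $n\ge8$,

$$
R_n:=E\sup_{\theta\in\Theta}\Big|n^{-1}\sum_{t=1}^n\sigma_t\theta(X_t)\Big|\le C\rho_n.
$$

**Proof.** *Step 1. Approximation in $L^1$.* Extend $\theta\in\Theta$ by zero to $\mathbb R^d$. For $0<r\le1$ define

$$
A_r^\pm f(x)=\int_{K_1}\varphi^\pm(y)f(x+T_ry)\,dy,\qquad e_r^\pm=A_r^\pm\theta-\theta.
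$$

The $A_r^\pm$ are convolution operators, so they commute. Their kernels are bounded in absolute value by $Cr^{-\nu}1_{K_r}$.

On $\mathbb X_r=\{x:x+K_r\subset\mathbb X\}$, applying (8) to $\theta(x+T_r\,\cdot)$ gives

$$
e_r^+\ge-Cr,\qquad e_r^-\le Cr. \tag{9}
$$

The functions $e_r^\pm$ are bounded by $C$ and vanish outside $\mathbb X+K_r$. By convexity, $(\mathbb X+K_r)\setminus\mathbb X_r$ has volume at most $Cr$. Hence the negative part of $e_r^+$ and the positive part of $e_r^-$ have integrals at most $Cr$. Since $\int e_r^\pm=0$, we obtain, uniformly over $\Theta$,

$$
\|e_r^\pm\|_\infty\le C,\qquad\|e_r^\pm\|_1\le Cr. \tag{10}
$$

Commutativity gives the identity $e_r^+-e_r^-=A_r^-e_r^+-A_r^+e_r^-$. By (9), $-Cr\le e_r^+\le e_r^+-e_r^-+Cr$ on $\mathbb X_r$. Therefore

$$
|e_r^+(x)|\le Cr+Cr^{-\nu}\int_{x+K_r}\big(|e_r^+|+|e_r^-|\big),\qquad x\in\mathbb X_r. \tag{11}
$$

*Step 2. One scale.* Put $p=\log n$ and $p'=p/(p-1)$, and let $r\le1$ satisfy $nr^\nu\ge p$. Then $r\ge1/n$, so $r^{-1/p}\le\exp(1)$. Consequently every $f$ with $\|f\|_\infty\le C$ and $\|f\|_1\le Cr$ satisfies $\|f\|_{p'}\le Cr$.

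Fix a kernel $\psi$ with $|\psi|\le Cr^{-\nu}1_{K_r}$, and put

$$
Z(z)=n^{-1}\sum_t\sigma_t\psi(z-X_t),\qquad H(z)=(nr^\nu)^{-1}\sum_t1_{K_r}(z-X_t).
$$

We use Bernstein's inequality in moment form. A sum of independent centered variables, each bounded by $M$ and with total variance $v$, has $L^p$ norm at most $C(\sqrt{pv}+pM)$. For $Z(z)$ and $H(z)-EH(z)$, both $M$ and $v$ are at most $C/(nr^\nu)$. Moreover $EH(z)\le C$, and $Z$ and $H$ vanish outside $\mathbb X+K_1$. Integrating the $p$-th moments over $z$ yields

$$
E\|Z\|_p\le C\sqrt{p/(nr^\nu)},\qquad E\|H\|_p\le C.
$$

Hölder's inequality now gives, with the supremum over all $f$ as above,

$$
E\sup_f\Big|n^{-1}\sum_t\sigma_t\int\psi(y)f(X_t+y)\,dy\Big|=E\sup_f\Big|\int fZ\Big|\le Cr\sqrt{p/(nr^\nu)}. \tag{12}
$$

Similarly, (10) and (11) give

$$
E\sup_{\theta\in\Theta}n^{-1}\sum_t|e_r^+(X_t)|\le CP(X_t\notin\mathbb X_r)+Cr+Cr\,E\|H\|_p\le Cr. \tag{13}
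$$

*Step 3. Summation over scales.* Put $r_j=2^{-j}$, and let $J$ be the largest integer with $nr_J^\nu\ge p$. Abbreviate $A_j=A_{r_j}^+$ and $e_j=e_{r_j}^+$. Telescoping the functions $A_j^2\theta$ gives

$$
\theta=A_0(A_0\theta)+\sum_{j=0}^{J-1}(A_{j+1}+A_j)(e_{j+1}-e_j)-A_Je_J-e_J.
$$

Apply (13) to the last term and (12) to all the others. This yields

$$
R_n\le C\sqrt{p/n}\,\sum_{j=0}^Jr_j^{1-\nu/2}+Cr_J.
$$

If $\nu>2$, the sum is at most a constant times its last term. If $\nu\le2$, it is at most $J+1\le C\log n$. Since $r_J\asymp(p/n)^{1/\nu}$, the bound follows. □

The next lemma is the main step for necessity. Its first part uses the weighted-maximum device of interior elliptic estimates (Gilbarg and Trudinger, 1983). Its second part uses the smoothing effect of repeatedly convolving measures carried by curves, as in Ricci and Stein (1988). The functions it produces play the role of peak functions in interpolation theory (Bishop, 1962).

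**Lemma A.5.** Suppose that the LB property fails. There are a linear subspace $V\ne\mathbb R^d$, a sign $\tau\in\{-1,1\}$ and $c_0\in(0,1]$ with the following property. For every $\varepsilon>0$, some $v\in C^k(\mathbb X-\mathbb X)$ satisfies

$$
|v|\le1,\qquad Lv\le\varepsilon\ \ (L\in\mathcal L),\qquad\tau v(0)\ge c_0,
$$

and $|v(x)|\le\varepsilon$ whenever $\operatorname{dist}(x,V)\ge\varepsilon$.

**Proof.** *Step 1. Bounded spikes.* We claim that no constant $C'$ satisfies

$$
|u(0)|\le2^{-\nu-1}\|u\|_\infty+C'\big(\|u\|_1+N(u)\big)\qquad\text{for all }u\in C^k(K_1). \tag{14}
$$

Suppose otherwise, and take $u\ne0$. Let $h(x)=\min_l(1-|x_l|)^{1/w_l}$, the largest $r$ with $x+K_r\subset K_1$. Let $M=\max_{K_1}h^\nu|u|$ be attained at $x$, and put $r=h(x)/2>0$.

On $x+K_r$ we have $h\ge r$, and so $|u|\le Mr^{-\nu}$. Apply (14) to $u(x+T_r\,\cdot)$ and multiply by $h(x)^\nu=2^\nu r^\nu$. We obtain

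$$
M\le M/2+2^\nu C'\big(\|u\|_1+N(u)\big).
$$

Since $|u(0)|\le M$, this gives (6) for $\alpha=0$. By Lemma A.2 the LB property would hold, a contradiction.

Taking $C'=j$ and normalizing, we obtain $u_j\in C^k(K_1)$ with

$$
\|u_j\|_\infty=1,\qquad|u_j(0)|\ge2^{-\nu-1},\qquad\|u_j\|_1+N(u_j)\to0. \tag{15}
$$

*Step 2. A maximal subspace.* For $0\le i\le d$ and $z_1,\dots,z_i\in K_{1/d}$, define

$$
I_j(z_1,\dots,z_i)=2^i\int_{[1/2,1]^i}u_j(T_{\lambda_1}z_1+\dots+T_{\lambda_i}z_i)\,d\lambda.
$$

For $i=0$ this means $u_j(0)$. The argument of $u_j$ always lies in $K_1$.

Suppose that $z_1,\dots,z_d$ are linearly independent. The Jacobian determinant of $\lambda\mapsto\sum_lT_{\lambda_l}z_l$ is real analytic on $(0,\infty)^d$. At $\lambda=(1,\dots,1)$ it equals $w_1\cdots w_d\det(z_1,\dots,z_d)\ne0$. It is therefore nonzero almost everywhere, and the image of the uniform law on $[1/2,1]^d$ has a Lebesgue density. The $u_j$ are bounded and tend to zero in measure, so $I_j(z_1,\dots,z_d)\to0$.

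For the empty tuple, $I_j$ does not tend to zero, by (15). Let $i$ be the largest integer for which some linearly independent $z_1,\dots,z_i\in K_{1/d}$ satisfy $I_j(z_1,\dots,z_i)\not\to0$. We have shown that $0\le i<d$. Fix such a tuple. After passing to a subsequence, there are $\tau$ and $c_0$ with $\tau I_j(z_1,\dots,z_i)\ge c_0$ for all $j$.

Choose $r\le1$ with $T_r(\mathbb X-\mathbb X)\subset K_{1/d}$, and set

$$
v_j(x)=I_j(z_1,\dots,z_i,T_rx),\qquad V=T_r^{-1}\operatorname{span}(z_1,\dots,z_i).
$$

Each $v_j$ is an average of functions $u_j(y+T_{\lambda r}x)$ with $\lambda r\le1$. Hence, on $\mathbb X-\mathbb X$,

$$
|v_j|\le1,\qquad Lv_j\le N(u_j),\qquad\tau v_j(0)\ge c_0.
$$

If $x\notin V$, the vectors $z_1,\dots,z_i,T_rx$ are linearly independent. Maximality of $i$ therefore gives $v_j(x)\to0$ at *every* point of $(\mathbb X-\mathbb X)\setminus V$.

*Step 3. Uniform smallness.* Let $F=\{x\in\mathbb X-\mathbb X:\operatorname{dist}(x,V)\ge\varepsilon\}$, a compact set. By the Riesz representation theorem and dominated convergence, $v_j\to0$ weakly in $C(F)$.

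By Mazur's lemma, a weak limit is a norm limit of finite convex combinations taken from any tail of the sequence. Choose a tail on which $N(u_j)\le\varepsilon$, and a convex combination $v$ from that tail with $|v|\le\varepsilon$ on $F$. The other required properties are preserved by convex combinations. □

**Proof of Proposition 1.**

Let $s$ be the slack of $\theta^*$. Take $V,\tau,c_0$ from Lemma A.5 and put $a=c_0s/5$. Choose $\varepsilon\le1/n$ so small that $\operatorname{dist}(x_t-x_{t'},V)\ge2\varepsilon$ for $t\ne t'$. With the corresponding $v$, define

$$
\theta(x)=\theta^*(x)-\tau a+\sum_{t=1}^n\frac{a+\tau y_t}{|v(0)|}\,v(x-x_t).
$$

The coefficients in the sum lie in $[0,2a/c_0]$. For each $x$, at most one index satisfies $\operatorname{dist}(x-x_t,V)<\varepsilon$. Consequently

$$
|\theta-\theta^*|\le a+\frac{2a}{c_0}(1+n\varepsilon)\le s,\qquad L(\theta-\theta^*)\le\frac{2a}{c_0}n\varepsilon\le s.
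$$

Thus $\theta\in\Theta$. At $x_t$, the constant term and the $t$-th summand add up to $-\tau a+\tau(a+\tau y_t)=y_t$. The other summands contribute at most $2an\varepsilon/c_0$ in absolute value. Let $\varepsilon\to0$. □

**Proof of Theorem 2.**

Inequality (4) follows from (3) and the definition of $\Delta_n$. Suprema and infima of the sample criteria over subsets of $\Theta$ are measurable, because $C^k(\mathbb X)$ is separable.

We use two standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization:* the expected supremum of the absolute value of a centered empirical average is at most twice that of the average with random signs inserted.
- *Contraction:* composing each summand of the signed average with an $M$-Lipschitz function vanishing at zero multiplies that expected supremum by at most $2M$.

Put $g_t(z)=\ell[U_t-z]-\ell[U_t]$ for $|z|\le2B$. Symmetrization gives

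$$
E\Delta_n\le2E\sup_{\theta\in\Theta}\Big|n^{-1}\sum_t\sigma_t\,g_t\big(\theta(X_t)-\theta^*(X_t)\big)\Big|.
$$

Since $\theta^*\in\Theta$, the quantity in Lemma A.4 for the class $\Theta-\theta^*$ is at most $2R_n$.

For quantile loss, $g_t$ is 1-Lipschitz. Contraction, conditionally on the data, gives $E\Delta_n\le8R_n$.

For least squares, $g_t(z)$ is the sum of $z^2-2zU_t1_{\{|U_t|\le M\}}$, which is $(4B+2M)$-Lipschitz, and a remainder bounded by $4B|U_t|1_{\{|U_t|>M\}}$. Apply contraction to the first part and bound the remainder directly. In both cases Lemma A.4 gives (5). □

**Proof of Theorem 1.**

(a) Lemma A.1 gives $\inf_{\Theta_m}\mathcal E\to0$. Hence $\mathcal E(\hat\theta_n)\xrightarrow{P}0$ by Theorem 2. Put $u_n=\hat\theta_n-\theta^*$. We first show that

$$
\|u_n\|_1\xrightarrow{P}0. \tag{16}
$$

For least squares this is immediate. For quantile loss, $\mathcal E(\hat\theta_n)=\int g(x,u_n(x))\,dP_X(x)$, where

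$$
g(x,z)=\int_0^z\big[P(U_t\le y\,|X_t=x)-q\big]\,dy.
$$

For almost every $x$, this function of $z$ is convex, vanishes at zero, and is positive elsewhere. For $z>0$ put $g_z(x)=\min\{g(x,z),g(x,-z)\}>0$. Then, for every $\varepsilon>0$,

$$
P_X(|u_n|>z)\le P_X(g_z\le\varepsilon)+\mathcal E(\hat\theta_n)/\varepsilon.
$$

Let $n\to\infty$ and then $\varepsilon\to0$. Since $|u_n|\le2B$ and the density is bounded below, (16) follows.

Next, $Lu_n\le b^*:=\sup_L(|b_L|+\|L\theta^*\|_\infty)<\infty$. For all small $r$ we have $A+K_r\subset\mathbb X$, and (7) gives

$$
\sup_A|u_n|\le C\big(r^{-\nu}\|u_n\|_1+rb^*\big).
$$

Let $n\to\infty$ and then $r\to0$.

(b) Take $a$ and $V$ from Proposition 1. Almost surely, $X_t-X_{t'}\notin V$ for all $t\ne t'$. Let $y_t$ be the point of $[-a,a]$ closest to $U_t$, and put

$$
G_t=\ell[U_t]-\ell[U_t-y_t].
$$

These variables are i.i.d., integrable and nonnegative, and they are positive when $U_t\ne0$. Hence $\bar g=EG_t>0$. By Proposition 1, almost surely

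$$
\inf_\Theta Q_n\le Q_n(\theta^*)-n^{-1}\sum_tG_t.
$$

For every fixed sample, Lemma A.1 gives $\inf_{\Theta_m}Q_n\to\inf_\Theta Q_n$ as $m\to\infty$. We can therefore choose deterministic $m_n\ge n$ with

$$
P\Big(\sup_{m\ge m_n}\inf_{\Theta_m}Q_n>\inf_\Theta Q_n+1/n\Big)\le1/n.
$$

By the law of large numbers, any constrained learner with $\hat m\ge m_n$ then satisfies

$$
Q_n(\theta^*)-Q_n(\hat\theta_n)\ge\bar g/2
$$

with probability tending to one.

Write $D_n^2=n^{-1}\sum_tu_n(X_t)^2$. The left side above is at most $D_n$ for quantile loss, and at most $2D_n(n^{-1}\sum_tU_t^2)^{1/2}$ for least squares. Thus $D_n^2\ge c_1$ with probability tending to one, for a constant $c_1>0$ independent of the learner.

Finally, choose a compact $A\subset int(\mathbb X)$ with $4B^2P(X_t\notin A)<c_1/2$. Since

$$
D_n^2\le\sup_A|u_n|^2+4B^2n^{-1}\sum_t1_{\{X_t\notin A\}},
$$

we obtain $\sup_A|u_n|^2\ge c_1/2$ with probability tending to one. □

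**Proof of Theorem 3.**

(a) Let $\gamma>w\cdot\alpha$ be the smallest degree in the sublist. For small $r$, inequality (7) for that sublist gives

$$
\sup_A|D^\alpha u_n|\le C\big(r^{-\nu-w\cdot\alpha}\|u_n\|_1+r^{\gamma-w\cdot\alpha}b^*\big).
$$

Use (16), and then let $r\to0$.

(b) By Lemma A.2 there are $f_j\in C^k(K_1)$ with $\|f_j\|_1+N(f_j)\to0$ and $|D^\alpha f_j(0)|\to\infty$. The LB property and (7) show that $f_j\to0$ uniformly on $K_{1/2}$. Choose $r\le1$ with $T_r(\mathbb X-\mathbb X)\subset K_{1/2}$, and put $v_j(x)=f_j(T_r(x-x_0))$.

Given the sample, choose $\theta\in\Theta$ with slack and with $Q_n(\theta)<\inf_\Theta Q_n+\eta_n$. This is possible by mixing a near-minimizer with $\theta_0$. For large $j$, the function $\tilde\theta=\theta+v_j$ belongs to $\Theta$ and satisfies

$$
Q_n(\tilde\theta)<\inf_\Theta Q_n+\eta_n,\qquad|D^\alpha\tilde\theta(x_0)|>n.
$$

By Lemma A.1, both strict inequalities also hold for some member of some $\Theta_m$ with $m\ge n$. Enumerate countable dense subsets of these classes in advance, and select the first such member. This defines the required measurable learner. □

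**Proof of Proposition 2.**

By Lemma A.2, the LB property is equivalent to (6) with $\alpha=0$.

(i) Let $\xi\ne0$ be a common zero of the symbols. The functions $\cos(x\cdot T_j\xi)$ are annihilated by the list and equal one at the origin. They tend weakly to zero in $L^2(K_1)$ as $j\to\infty$. By Mazur's lemma, some convex combinations tend to zero in norm. This contradicts (6).

(ii) We use the classical construction of an approximate fundamental solution. By homogeneity and compactness of the unit sphere, finitely many members $L_l$ of the sublist already have no common zero outside the origin. Denote their degrees by $\gamma_l$.

Take an even $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ near zero. Define Schwartz functions $G_l$ through their Fourier transforms, and then functions $F_l$, by

$$
\widehat G_l(\xi)=\frac{[\chi(T_{1/2}\xi)-\chi(\xi)]\,\overline{L_l(i\xi)}}{\sum_{l'}|L_{l'}(i\xi)|^2},\qquad F_l(x)=\sum_{j\ge0}2^{j(\nu-\gamma_l)}G_l(T_{2^j}x).
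$$

Each $F_l$ is integrable and smooth outside the origin. It is bounded if $\gamma_l>\nu$. By telescoping, $\sum_lL_lF_l$ has Fourier transform $1-\chi$.

Let $\tilde F_l$ be $F_l$ times a smooth cutoff that is supported in $K_{1/2}$ and equals one near zero. Then $\sum_lL_l\tilde F_l$ differs from the Dirac mass by a smooth function supported in $K_{1/2}$. It follows that

$$
|u(0)|\le C\|u\|_1+\sum_l\int|\tilde F_l(-y)|\,|L_lu(y)|\,dy.
$$

If $-L_l\in\mathcal L$, then $|L_lu|\le N(u)$ and the $l$-th integral is at most $CN(u)$.

Otherwise $\tilde F_l$ is bounded. Take a smooth $\psi\ge0$ supported in the interior of $K_1$, with $\psi=1$ on $K_{1/2}$. Since $|L_lu|\le2N(u)-L_lu$, integration by parts gives

$$
\int_{K_{1/2}}|L_lu|\le\int\psi\,[2N(u)-L_lu]\le C\big(N(u)+\|u\|_1\big).
$$

This proves (6).

(iii) In one dimension, $L=\pm d^j/dt^j$ has the fundamental solution $\pm1_{\{t>0\}}t^{j-1}/(j-1)!$. It is locally bounded and smooth outside zero. The last part of the proof of (ii) therefore gives, for each fixed $h>0$,

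$$
|f(0)|\le C\Big(\int_{-h}^h|f|+\sup_{[-h,h]}\max\{Lf,0\}\Big).
$$

Choose $h$ so that $\sum_lt_lv_l\in K_1$ whenever all $|t_l|\le h$. Applying the inequality successively along $v_1,\dots,v_d$ gives

$$
|u(0)|\le C\int_{[-h,h]^d}\Big|u\Big(\sum_lt_lv_l\Big)\Big|\,dt+CN(u).
$$

A linear change of variables yields (6).

(iv) By (i) and (ii), it remains to show that an elliptic $L$ of order $\gamma\le d$ lacks the LB property. The real polynomial $L(\xi)$ has constant sign on the connected set $\mathbb R^d\setminus\{0\}$. Hence $\gamma$ is even, and $L(i\xi)$ is real and of constant sign.

The function $F$ constructed in (ii) for this single operator is real and integrable. Its Fourier transform $(1-\chi)/L(i\xi)$ has constant sign and is not integrable, because $\gamma\le d$. By monotone convergence, the averages of $F$ against Gaussian densities shrinking to the origin diverge. Thus $F$ is unbounded near zero.

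On the other hand, $L(-F)$ is a bounded function minus the Dirac mass. A small positive multiple of $-F$ is therefore an unbounded weak solution.

(v) Put $\kappa=[1-\beta(d-2)]/(1+\beta)$. Then

$$
\kappa\le1,\qquad\kappa+d-2=\frac{d-1}{1+\beta}>0,\qquad\kappa-1+\beta(\kappa+d-2)=0.
$$

If $\kappa\le0$, take $u=|x|^\kappa/\kappa$, or $u=\log|x|$ when $\kappa=0$. This function belongs to $W^{2,1}_{\rm loc}$, and its Hessian has eigenvalues $|x|^{\kappa-2}(\kappa-1,1,\dots,1)$. The last identity above shows that it is an unbounded weak solution.

If $\kappa>0$, take $u\in C^k(K_1)$ and put $\tilde u=u+N(u)|x|^2/2$. Then $(v\cdot\nabla)^2\tilde u+\beta\Delta\tilde u\ge0$ for every unit vector $v$. Let $\mu(r)$ be the mean of $\tilde u$ over the sphere of radius $r\le1$. Evaluating the inequality at $rv$ and averaging over $v$ gives

$$
(1+\beta)\mu''+\beta(d-1)\mu'/r\ge0,\qquad\text{that is,}\qquad(r^{1-\kappa}\mu')'\ge0.
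$$

Also $r^{1-\kappa}\mu'(r)\to0$ as $r\to0$. Hence $f(t)=\mu(t^{1/\kappa})$ is convex and nondecreasing on $[0,1]$, with $f(0)=u(0)$. It follows that

$$
2f(t)-f(2t)\le u(0)\le f(t),\qquad0<t\le1/2.
$$

Averaging over $t\in[1/4,1/2]$ proves (6). □
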